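# A short proof of the staircase of connectivity for regularized neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the staircase of connectivity, the theorem of Kim, Mishkin and Pilanci that describes how the global optima of a two-layer ReLU network with weight decay become connected as the width grows. We first show, without duality, that the optimal set in parameter space is a finite union of connected cells, one for each way of labelling the neurons from a finite dictionary. The two disconnectivity statements can be read off from this description. The three connectivity statements follow from two observations: one spare neuron suffices to rearrange the others, and the boundary of a polygon is connected. The hypotheses and the critical widths are those of the original theorem.

## 1 Introduction

Different minimizers of a neural network's training loss are often joined by paths of low loss (Garipov et al., 2018). For two-layer ReLU networks with weight decay, Kim, Mishkin and Pilanci (2025, Theorem 2) gave an exact account of this phenomenon in terms of two critical widths $m^*\le M^*$. The optimal set is finite at width $m^*$, still has an isolated point at width $M^*$, and is connected from width $\min\{m^*+M^*,n+1\}$ on, where $n$ is the number of data points. They call this the *staircase of connectivity*.

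Their proof has three stages. Strong duality identifies the solutions of a convex reformulation with a polytope. The sparse part of that polytope is then analyzed, with a nested exchange algorithm for the width $n+1$. Finally, paths are carried between the polytope and the parameter space by two solution maps, one of which need not be continuous. The last two stages (their Appendix D) take fourteen propositions, a lemma and an auxiliary theorem.

We replace each stage by something shorter:

- **The optimal polytope without duality.** Averaging optimal solutions and applying the triangle inequality already yields the polytope.
- **Cells instead of path lifting.** We cover the optimal set of the network itself by finitely many compact connected cells. It then suffices to know which cells meet, so no path has to be lifted and no solution map has to be shown continuous.
- **A polygon instead of an exchange algorithm.** The threshold $n+1$ follows from an induction whose step is a walk along the boundary of a polygon.

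We also record a degenerate case, omitted from the original statement, in which the optimal set at width $M^*$ is a single point and hence connected (Example 1).

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 defines the critical widths through the convex reformulation. Section 3.1 describes the optimal set, and Section 3.2 states the theorem and the two lemmas behind it. Section 4 concludes. Complete proofs are in the appendix, and they use none of the results cited below.

### 1.1 Related Work

**Convex reformulations and optimal sets.** The convex program in Section 2 is due to Pilanci and Ergen (2020). Wang et al. (2022) related its solutions to all optimal networks by merging and splitting neurons. Mishkin and Pilanci (2023) obtained the optimal polytope and the pruning of solutions, in analogy with the lasso (Tibshirani, 2013). Viewing a network as a measure on normalized neurons is standard (Neyshabur et al., 2015; Bach, 2017). That optimal measures use at most one direction per activation region, by a merging argument, is due to de Dios and Bruna (2020). Our Propositions 1–3 are direct proofs of facts from this line of work.

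**Connectivity of optimal sets.** The theorem proved here belongs to Kim et al. (2025). We also keep their way of reaching the width $m^*+M^*$, by passing through a sparsest solution. Using an empty slot to permute neurons is an idea of Simsek et al. (2021), whose description of unregularized minima as a union of affine pieces is the closest precedent for our cells. Nguyen (2021) obtained the threshold $n+1$ without regularization. More recently, Eshima and Yamada (2026) computed the regularized optimal set for one-dimensional inputs and squared loss. Zhang et al. (2026) proved connectivity of norm-constrained interpolators at larger widths. We know of no proof of the general staircase other than the original one.

**Exchanges between sparse representations.** The polyhedral fact behind the width $n+1$ is classical. It is a form of the connectivity of the graph of a polytope (see Balinski, 1961). It also appears as an exchange version of Carathéodory's theorem in Matoušek (2002, Exercise 8.2.1), as noted by Wdowinski (2025). We claim no novelty for this fact, and we prove the form we need in Lemma 2.

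### 1.2 Problem Setting and Notations

Fix data $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$ and $\beta>0$. Let the loss $\ell=L(\cdot,y):\mathbb R^n\to\mathbb R$ be strictly convex. A network of width $m$ is a tuple of neurons $\theta=(w_j,\alpha_j)_{j=1}^m\in(\mathbb R^d\times\mathbb R)^m$, with objective

$$
F(\theta)=\ell\Big(\sum_{j=1}^m (Xw_j)_+\alpha_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|w_j\|_2^2+\alpha_j^2\big). \tag{1}
$$

We write $\Theta^*(m)$ for the set of minimizers of $F$ at width $m$. Networks that differ by a permutation of neurons count as different points. "Connected" and "component" refer to path connectivity. A point is *isolated* in a set if some neighbourhood of it contains no other point of the set. In particular, no path in the set leaves it.

Let $[m]=\{1,\dots,m\}$. The *pattern* of $u\in\mathbb R^d$ is $\operatorname{diag}(1(Xu\ge0))$, and $D_1,\dots,D_P$ are all the patterns that occur. The convex cone $\mathcal K_i=\{u:(2D_i-I)Xu\ge0\}$ contains every vector with pattern $D_i$, and $D_iXu=(Xu)_+$ for all $u\in\mathcal K_i$.

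## 2 Convex Reformulations

The critical widths are defined through the problem of minimizing

$$
G(z)=\ell\Big(\sum_{i=1}^P D_iX(u_i-v_i)\Big)+\beta\sum_{i=1}^P\big(\|u_i\|_2+\|v_i\|_2\big) \tag{2}
$$

over $z=(u_i,v_i)_{i=1}^P$ with $u_i,v_i\in\mathcal K_i$. Let $p^*$ be the optimal value. The *cardinality* of $z$ is its number of nonzero blocks $u_i,v_i$. A minimizer is *irreducible* if the vectors $D_iXu_i$ and $D_iXv_i$ of its nonzero blocks form a linearly independent family. Following Kim et al. (2025), **$m^*$ and $M^*$ are the smallest and the largest cardinality of an irreducible minimizer.**

Throughout, we assume that (2) has a minimizer. This is needed for $m^*$ and $M^*$ to be defined, and it is automatic when $\ell$ is bounded below. As in the original theorem, we also assume that some $\Theta^*(m)$ contains a nonzero network.

One problem sits conveniently between (1) and (2). A *unit neuron* is a pair $a=(u,s)$ with $\|u\|_2=1$ and $s\in\{1,-1\}$. Its *output* is $\phi(a)=s(Xu)_+$. Its *type* is the pair formed by the pattern of $u$ and the sign $s$, so there are at most $2P$ types. A set $S$ of unit neurons is *independent* if the family $(\phi(a))_{a\in S}$ is linearly independent.

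A *mixture* is a finitely supported nonnegative function $c$ on unit neurons, and $\delta_a$ denotes the unit mass at $a$. Extend $\phi$ linearly, so that $\phi(c)=\sum_a c_a\phi(a)$, and put

$$
J(c)=\ell(\phi(c))+\beta\|c\|_1. \tag{3}
$$

This is a convex function of $c$. Let $\mathcal C$ be its set of minimizers.

**Proposition 1.**

(a) *The minimum of $J$ is attained and equals $p^*$. No $c\in\mathcal C$ has two unit neurons of the same type in its support.*

(b) *The cardinalities of irreducible minimizers of (2) are exactly the sizes of the independent supports of points of $\mathcal C$.*

(c) *At every width $F(\theta)\ge p^*$. Equality holds if and only if $\theta=(\sqrt{t_j}\,a_j)_{j=1}^m$ for unit neurons $a_j$ and numbers $t_j\ge0$ with $\sum_j t_j\delta_{a_j}\in\mathcal C$.*

## 3 Two-layer scalar output neural networks

### 3.1 The optimal polytope

Define the *dictionary* $\mathcal A$ as the union of the supports of all $c\in\mathcal C$.

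**Proposition 2** (The optimal polytope). *The dictionary is finite, and there is $y^*\in\mathbb R^n$ such that*

$$
\mathcal C=\{c\in\mathbb R^{\mathcal A}_{\ge0}:\ \phi(c)=y^*\}.
$$

*Moreover, $\|c\|_1$ is constant on $\mathcal C$, so $\mathcal C$ is bounded.*

Call $S\subseteq\mathcal A$ *sufficient* if it contains the support of a point of $\mathcal C$. Call it *minimal* if it is sufficient and no proper subset is. Every sufficient set contains a minimal one.

**Proposition 3.** *The minimal sets are exactly the independent supports of points of $\mathcal C$. The widths $m^*$ and $M^*$ are the smallest and the largest size of a minimal set, and $1\le m^*\le M^*\le n$.*

We now return to parameter space. A *labelling* $\lambda\in\mathcal A^m$ assigns an element of the dictionary to each of the $m$ slots of the network, with repetitions allowed. Its *cell* is

$$
Z_\lambda=\Big\{\big(\sqrt{t_1}\,\lambda_1,\dots,\sqrt{t_m}\,\lambda_m\big):\ t\in\mathbb R^m_{\ge0},\ \ \sum_{j=1}^m t_j\phi(\lambda_j)=y^*\Big\}. \tag{4}
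$$

**Proposition 4** (The cells). *Each cell is compact and connected. It is nonempty exactly when its labels form a sufficient set. For every $m\ge m^*$,*

$$
\Theta^*(m)=\bigcup_{\lambda\in\mathcal A^m}Z_\lambda .
$$

A nonzero neuron determines its label, while a zero neuron can carry any label. Cells therefore meet only where some neuron vanishes, which is why the width governs connectivity.

### 3.2 The staircase of connectivity

**Theorem 1** (The staircase of connectivity; Kim et al., 2025). *Under the assumptions above, the following hold.*

(i) *The set $\Theta^*(m^*)$ is finite, so no path in it joins two different points.*

(ii) *If $m\ge m^*+1$, some two different points of $\Theta^*(m)$ are joined by a path in $\Theta^*(m)$.*

(iii) *The set $\Theta^*(M^*)$ has an isolated point. It is disconnected unless it consists of that point alone, which can happen only if $M^*=1$.*

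(iv) *If $m\ge M^*+1$, every point of $\Theta^*(m)$ is joined in $\Theta^*(m)$ to all of its permutations and to some point other than itself. In particular, no point is isolated.*

(v) *If $m\ge\min\{m^*+M^*,n+1\}$, then $\Theta^*(m)$ is connected.*

The original statement of (iii) asserts disconnectedness without exception. The exception is necessary.

**Example 1.** Take $n=d=1$, $X=1$, $\ell(z)=\frac12(z-1)^2$ and $0<\beta<1$. The only optimal mixture is $(1-\beta)\delta_{(1,1)}$. Hence $m^*=M^*=1$, and $\Theta^*(1)$ is the single point $(\sqrt{1-\beta},\sqrt{1-\beta})$.

Parts (i) and (iii) follow from Proposition 4, because a labelling that lists a minimal set without repetition has a one-point cell. Parts (ii) and (iv) follow from the next lemma.

**Lemma 1** (One spare neuron). *Let $S$ be a minimal set with $|S|<m$. All cells whose labels include $S$ lie in one component $\Gamma_S$ of $\Theta^*(m)$, and $\Gamma_S$ has more than one point.*

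Two minimal sets that fit together into $m$ slots thus give the same component. This settles (v) for $m\ge m^*+M^*$. For $m\ge n+1$, we reduce to pairs that fit together.

**Lemma 2** (Walking around a polygon). *Let $S,S'$ be minimal sets with $|S\cup S'|\ge n+2$. There are minimal sets $S=S_0,S_1,\dots,S_k=S'$ such that $|S_{i-1}\cup S_i|<|S\cup S'|$ for all $i\in[k]$.*

## 4 Conclusion

The staircase of connectivity reduces to the intersection pattern of finitely many cells. The ReLU activation and the strict convexity of the loss are used only to obtain these cells. After that, the argument concerns only nonnegative solutions of one linear system. In particular, the number of data points enters only as a bound on the rank of that system, so the same proof gives (v) with $n$ replaced by $\dim\operatorname{span}\phi(\mathcal A)$.

## References

F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53, 2017.

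M. L. Balinski. On the graph structure of convex polyhedra in $n$-space. *Pacific Journal of Mathematics*, 11:431–434, 1961.

J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

H. Eshima and M. Yamada. Effects of width-dependent model hyperparameters and $\ell_2$-regularization on the loss landscape of two-layer ReLU networks. arXiv:2607.16720, 2026.

T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025. arXiv:2411.07729.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

A. Mishkin and M. Pilanci. Optimal sets and solution paths of ReLU networks. *ICML*, 2023. arXiv:2306.00119.

B. Neyshabur, R. Tomioka and N. Srebro. In search of the real inductive bias: On the role of implicit regularization in deep learning. *ICLR Workshop*, 2015.

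Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

M. Pilanci and T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

B. Simsek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner and J. Brea. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. *ICML*, 2021.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks: An exact characterization of the optimal solutions. *ICLR*, 2022. arXiv:2006.05900.

R. Wdowinski. Hall's theorem for reconfigurations and higher dimensional topological connectedness. arXiv:2511.04863, 2025.

F. Zhang, S. Kim, E. Zhang, Y. Jiang and M. Pilanci. Optimizer-induced mode connectivity: From AdamW to Muon. arXiv:2605.09991, 2026.

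## Appendix

## A Proofs in Section 2

**Proof of Proposition 1.** (a) Given a feasible $z$ for (2), define the mixture

$$
c(z)=\sum_{u_i\ne0}\|u_i\|_2\,\delta_{(u_i/\|u_i\|_2,\,1)}+\sum_{v_i\ne0}\|v_i\|_2\,\delta_{(v_i/\|v_i\|_2,\,-1)} .
$$

Then $J(c(z))=G(z)$.

Conversely, given a mixture $c$, define $z(c)$ by letting $u_i$ (respectively $v_i$) be the sum of $c_au$ over the unit neurons $a=(u,s)$ of type $(D_i,1)$ (respectively $(D_i,-1)$). This point is feasible, and the argument of $\ell$ in $G(z(c))$ is $\phi(c)$. By the triangle inequality, $G(z(c))\le J(c)$. The inequality is strict if the support of $c$ contains two unit neurons of one type, because different unit vectors are not positive multiples of each other. This proves (a), and shows that both constructions send minimizers to minimizers.

(b) If $z$ is irreducible, its nonzero blocks give distinct unit neurons with linearly independent outputs. So $c(z)$ has an independent support whose size is the cardinality of $z$. If $c\in\mathcal C$ has an independent support, then by (a) the nonzero blocks of $z(c)$ are the vectors $c_au$, one for each $a=(u,s)$ in the support. So $z(c)$ is irreducible, with cardinality $|\operatorname{supp}c|$.

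(c) Given $\theta$, let $c^\theta$ be the sum of $\|w_j\|_2|\alpha_j|\,\delta_{(w_j/\|w_j\|_2,\ \operatorname{sign}\alpha_j)}$ over the $j$ with $\alpha_jw_j\neq0$. Then

$$
F(\theta)=J(c^\theta)+\frac\beta2\sum_{j=1}^m\big(\|w_j\|_2-|\alpha_j|\big)^2\ \ge\ p^*.
$$

Equality holds exactly when $c^\theta\in\mathcal C$ and $\|w_j\|_2=|\alpha_j|$ for all $j$. The second condition says that each neuron has the form $\sqrt{t_j}\,a_j$, and in that case $c^\theta=\sum_jt_j\delta_{a_j}$. ∎

## B Proofs in Section 3.1

**Proof of Proposition 2.** An average of finitely many points of $\mathcal C$ lies in $\mathcal C$, and its support is the union of their supports. By Proposition 1(a), $\mathcal A$ therefore contains at most one unit neuron of each type. So $\mathcal A$ is finite, and averaging gives $\bar c\in\mathcal C$ whose support is all of $\mathcal A$. Put $y^*=\phi(\bar c)$.

Every $c\in\mathcal C$ has $\phi(c)=y^*$, since otherwise strict convexity of $\ell$ would give $J(\frac12(c+\bar c))<p^*$.

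Conversely, let $c\in\mathbb R^{\mathcal A}_{\ge0}$ satisfy $\phi(c)=y^*$. For all small $\varepsilon$ of either sign, $\bar c+\varepsilon(c-\bar c)$ is a mixture, and its cost is $p^*+\varepsilon\beta(\|c\|_1-\|\bar c\|_1)$. This cost cannot be less than $p^*$. Hence $\|c\|_1=\|\bar c\|_1$, and so $J(c)=p^*$. ∎

**Proof of Proposition 3.** If $c\in\mathcal C$ has an independent support $S$, then $c$ is the only solution of $\phi(x)=y^*$ in $\mathbb R^S$, so $S$ is minimal.

Conversely, a minimal set $S$ is the support of some $c\in\mathcal C$. If $S$ were not independent, there would be $h\in\mathbb R^S$ with a negative entry and $\phi(h)=0$. Increasing $t$ from $0$ until a coordinate of $c+th$ first vanishes would give a point of $\mathcal C$ with smaller support, a contradiction.

Proposition 1(b) now identifies $m^*$ and $M^*$, and independence gives $M^*\le n$. If $m^*=0$, then $0\in\mathcal C$, so $\mathcal C=\{0\}$ because $\|c\|_1$ is constant on $\mathcal C$. Proposition 1(c) then gives $\Theta^*(m)=\{0\}$ for all $m$, contrary to our assumption. ∎

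**Proof of Proposition 4.** By Proposition 2, the condition on $t\ge0$ in (4) says that $\sum_jt_j\delta_{\lambda_j}\in\mathcal C$. Such a $t$ exists exactly when the labels form a sufficient set. These $t$ form a closed convex set, which is bounded because $\sum_jt_j$ is constant on it. The cell is a continuous image of this set, so it is compact and connected.

By Proposition 1(c), the union of the cells is $\{\theta:F(\theta)=p^*\}$; here a zero neuron may be given any label from $\mathcal A$. For $m\ge m^*$ some cell is nonempty. Since $F\ge p^*$, the union is then $\Theta^*(m)$. ∎

## C Proofs in Section 3.2

**Proof of Lemma 1.** Let $c\in\mathcal C$ have support $S$. For an injection $\iota:S\to[m]$, let $\theta_\iota$ be the network with $\sqrt{c_a}\,a$ in slot $\iota(a)$ for each $a\in S$, and with its other slots empty, that is, zero. It belongs to every cell $Z_\lambda$ such that $\lambda_{\iota(a)}=a$ for all $a\in S$. Thus every cell whose labels include $S$ contains some $\theta_\iota$, and it suffices to connect these networks.

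Moving one element $a$ to an empty slot does not change the component. Indeed, the networks before and after the move share a cell, obtained by giving both slots the label $a$.

Such moves turn any injection into any other. Treat the elements of $S$ one at a time. If $a$ is not in its target slot, move the occupant of that slot, if there is one, to an empty slot, which exists because $|S|<m$. Then move $a$ in. Elements treated earlier are not disturbed, since their target slots are different.

Finally, $S\neq\emptyset$, so at least one move is possible, and it changes the network. ∎

**Proof of Lemma 2.** Put $T=S\cup S'$, and let $c,c'\in\mathcal C$ have supports $S,S'$. The solutions of $\phi(x)=y^*$ in $\mathbb R^T$ form an affine space of dimension at least $|T|-n\ge2$. Choose a two-dimensional affine plane $E$ in this space through $c$ and $c'$, and let $Q=E\cap\mathbb R^T_{\ge0}$.

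The set $Q$ lies in $\mathcal C$, so it is bounded. It contains $\frac12(c+c')$, all of whose coordinates in $T$ are positive. Hence $Q$ is a convex polygon with nonempty interior in $E$. Its boundary consists of its points with a zero coordinate, and along each side some fixed coordinate vanishes.

Since $|S|,|S'|\le n<|T|$, both $c$ and $c'$ lie on the boundary. Walk along the boundary from $c$ to $c'$, stopping at the corners. This gives points $c=x^0,x^1,\dots,x^k=c'$ of $\mathcal C$ in which consecutive points have a common zero coordinate in $T$. Choose a minimal set $S_i\subseteq\operatorname{supp}x^i$ for each $i$. Then $S_0=S$ and $S_k=S'$ by minimality, and each $S_{i-1}\cup S_i$ is a proper subset of $T$. ∎

**Proof of Theorem 1.** We use Proposition 4 throughout.

(i) Let $m=m^*$. The labels of a nonempty cell contain a minimal set, which has at least $m^*$ elements. So the labels are distinct and form that minimal set. By independence, the equation in (4) determines $t$. Each of the finitely many cells therefore has at most one point.

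(ii) Apply Lemma 1 to a minimal set of size $m^*$.

(iii) Let $\lambda$ list a minimal set of size $m=M^*$. By Proposition 3, $Z_\lambda$ is a single point $\theta$, all of whose neurons are nonzero. A nonzero neuron $\sqrt t\,a$ determines $a$, so $\theta$ lies in no other cell. The other cells are compact and finite in number, so $\theta$ is isolated. Hence $\Theta^*(M^*)$ is disconnected as soon as it has a second point. If $M^*\ge2$, swapping two neurons of $\theta$ gives one.

(iv) Let $\theta\in Z_\lambda$. The labels of $\lambda$ include a minimal set $S$, and $|S|\le M^*<m$. Any permutation of $\theta$ lies in a cell with the same set of labels. By Lemma 1, $\theta$ and all its permutations lie in $\Gamma_S$, which has more than one point.

(v) Since $m^*\ge1$ and $M^*\le n$, we have $m>M^*$. As in (iv), every component is $\Gamma_S$ for some minimal set $S$. We must show that these all coincide. For minimal sets $S$ and $S'$,

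$$
|S\cup S'|\le m\quad\Longrightarrow\quad\Gamma_S=\Gamma_{S'}, \tag{5}
$$

because a cell whose labels include $S\cup S'$ is nonempty and lies in both components.

If $m\ge m^*+M^*$, fix a minimal set $S'$ of size $m^*$. Then (5) gives $\Gamma_S=\Gamma_{S'}$ for every minimal $S$.

If $m\ge n+1$, we prove $\Gamma_S=\Gamma_{S'}$ by induction on $|S\cup S'|$. When $|S\cup S'|\le m$, this is (5). Otherwise $|S\cup S'|\ge n+2$, and the induction hypothesis applies to each consecutive pair in the chain given by Lemma 2. ∎
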